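# On the Size of Equivariant Translations between Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

The translations between argumentation semantics given by Dvořák and Woltran are *equivariant*: the symmetries of the source framework carry over to the target. We ask how large equivariant translations must be when the cost of computing them is ignored. For seven standard semantics, we determine all pairs that admit an equivariant, weakly faithful translation of polynomial size with finitely many remainder sets. For the eleven pairs where efficient translations were excluded under a complexity assumption, the optimal size is $2^{\Theta(n)}$. For the two pairs that Dvořák and Woltran left open, from preferred and from semi-stable to stage semantics, such translations have size $2^{n^{\Omega(1)}}$. The lower bounds use no complexity assumption. Proving them without equivariance would show that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

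## 1. Introduction

Translations are a standard means of comparing nonmonotonic formalisms, and the outcome of a comparison depends on what a translation may do. A classical example is Gottlob's (1995) theorem that default logic can be translated into autoepistemic logic, but not modularly.

For the argumentation frameworks (AFs) of Dung (1995), two regimes have been mapped. Dvořák and Woltran (2011) study translations computable in logarithmic space between seven semantics. They rule out weakly faithful translations for eleven pairs, assuming $\Sigma_2^P\neq\mathrm{NP}$, and leave two pairs open. Dvořák and Spanring (2012) and Spanring (2012) allow unlimited resources, which makes further translations possible. Work on signatures (Dunne, Dvořák, Linsbichler, & Woltran, 2015) likewise describes what a semantics can express when size is no concern. These results leave open whether the missing translations are merely hard to compute, or whether the target frameworks have to be large.

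We answer this question for translations that do not exploit the names of arguments. Independence of names is a basic principle for semantics (Baroni & Giacomin, 2007), and it is equally natural for translations. If the target is read as a meta-level debate about the source, then arguments that are interchangeable in the source should remain interchangeable in the target. We call this property *equivariance*. All eight translations of Dvořák and Woltran have it, but its consequences do not seem to have been studied.

Equivariance interacts with a clause in their definition of faithfulness: source and target must have the same *number* of extensions. Each source extension then has a unique counterpart, which inherits all its symmetries. In a small target framework, such symmetric extensions can be reassembled into an extension that should not exist.

Several tools come from other areas. Supports are central to lower bounds for symmetric circuits (Anderson & Dawar, 2017; Dawar & Wilsenach, 2020). The invariance of unique witnesses is familiar from implicit definability (Dawar, Hella, & Kolaitis, 1995). Moving the violated equation of a Tseitin (1968) system around a well-connected graph is the method of Cai, Fürer, and Immerman (1992) and of Atserias, Bulatov, and Dawar (2009). We combine these ideas with a group chosen to make the exponent linear in the number of arguments. Stage semantics as a target needs a separate argument.

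The paper is organized as follows.

- Sections 2 and 3 fix the semantics and define the properties of translations.
- Section 4 gives upper bounds. It also shows why the hypotheses of the lower bounds are there.
- Section 5 contains the main results. For eleven pairs, equivariant weakly faithful translations have size $2^{\Omega(n)}$ (Theorem 2). For the two open pairs, they have size $2^{n^{\Omega(1)}}$ if there are finitely many remainder sets (Theorem 3).
- Section 6 presents the resulting classification and lists what remains open.

## 2. Argumentation Frameworks

**Definition 1.** An *AF* is a pair $F=(A_F,R_F)$ of a finite nonempty set of arguments and an attack relation on it. A set $S$ *attacks* $a$ if some member of $S$ does, and it *covers* $a$ if it contains or attacks $a$. The *range* $S^+$ is the set of covered arguments. The set $S$ *defends* $a$ if it attacks every attacker of $a$, and it is *conflict-free* if it attacks none of its members.

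**Definition 2.** A conflict-free set is

- *stable* ($stb$) if it covers all arguments;
- *admissible* ($adm$) if it defends its members;
- *complete* ($com$) if it consists of exactly the arguments it defends;
- *grounded* ($grd$) if it is the least complete set;
- *preferred* ($prf$) if it is a maximal admissible set;
- *semi-stable* ($sem$) if it is admissible and its range is maximal among admissible sets;
- *stage* ($stg$) if its range is maximal among conflict-free sets.

Maximality refers to inclusion, and $\sigma(F)$ is the set of $\sigma$-extensions of $F$.

We use the following standard facts. The sets $prf(F)$, $sem(F)$ and $stg(F)$ are nonempty, and $sem(F)\subseteq prf(F)$. If $stb(F)\ne\emptyset$, then $stb(F)=sem(F)=stg(F)$. The automorphism group $\mathrm{Aut}(F)$ of the attack graph permutes $\sigma(F)$ for each of the seven semantics.

## 3. Properties for Translations

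A translation $Tr$ maps AFs to AFs. It need not be computable. It may introduce *reserved* arguments, which never occur in source frameworks.

**Definition 3.** Let $\mathcal S$ be a collection of sets of reserved arguments, called *remainder sets*. A translation is *projective* for $\sigma\Rightarrow\tau$ with respect to $\mathcal S$ if, for every $F$,
$$\sigma(F)=\{S\cap A_F\mid S\in\tau(Tr(F))\setminus\mathcal S\}.$$
Each $S\in\tau(Tr(F))\setminus\mathcal S$ is a *lift* of $S\cap A_F$. The translation is *weakly faithful* if every extension has exactly one lift, and *faithful* if in addition $\mathcal S=\emptyset$.

The last two notions are those of Dvořák and Woltran (2011). A target extension that meets $A_F$ is never a remainder set, so it is always a lift.

The *size* $s(n)$ of a translation is the supremum of $|A_{Tr(F)}|$ over all $F$ with at most $n$ arguments. Its *ambiguity* $M(n)$ is the supremum of the number of lifts of one extension of such an $F$. Thus a weakly faithful translation has ambiguity one.

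**Definition 4.** A translation is *equivariant* if for every $F$ there is a homomorphism $\pi\mapsto\hat\pi$ from $\mathrm{Aut}(F)$ to $\mathrm{Aut}(Tr(F))$ such that $\hat\pi(a)=\pi(a)$ for all $a\in A_F\cap A_{Tr(F)}$.

This holds whenever new arguments are named by expressions over the old ones, such as $a'$, $(a,b)$ or a constant, and the translation commutes with renaming. We write $\pi$ for $\hat\pi$. If $S$ is a lift of $E\neq\emptyset$, then $\pi S$ is a lift of $\pi E$.

## 4. Translations

Let $Tr_1,\dots,Tr_8$ be the translations of Dvořák and Woltran (2011). Each new argument in them is a constant or a tagged copy of an argument or attack, and none of them depends on an ordering of the arguments. They and their concatenations are therefore equivariant. Table 2 of that paper yields the following.

**Proposition 1** (Dvořák & Woltran). *There is an equivariant weakly faithful translation of polynomial size, with finitely many remainder sets, for $\sigma\Rightarrow\tau$ whenever $\sigma=\tau$, or $\tau=sem$, or $\sigma\in\{grd,adm,com,stb\}$ and $\tau\ne grd$.*

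They also show that no weakly faithful translation leads from another of these semantics to $grd$. Thirteen pairs remain, all with source $prf$, $sem$ or $stg$. For these one can list the extensions, in the spirit of the inefficient translations of Dvořák and Spanring (2012).

**Translation 1.** For $\sigma\in\{prf,sem,stg\}$, add to $F$ an argument $e_E$ for each $E\in\sigma(F)$. It attacks all other new arguments and all arguments in $A_F\setminus E$.

**Theorem 1.** *For $\sigma\in\{prf,sem,stg\}$ and $\tau\neq grd$, there is an equivariant weakly faithful translation for $\sigma\Rightarrow\tau$ of size $O(2^n)$ with at most one remainder set.*

*Proof.* Translation 1 is equivariant via $e_E\mapsto e_{\pi E}$. Each set $E\cup\{e_E\}$ is stable. An admissible set containing $e_E$ lies within $E\cup\{e_E\}$. An admissible set without new arguments attacks no $e_E$, so it lies within every $E$. Hence the sets $E\cup\{e_E\}$ are exactly the preferred, stable, semi-stable and stage extensions.

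For $\tau\in\{adm,com\}$, apply $Tr_4$ afterwards. It doubles the number of arguments, and its $\tau$-extensions are $\emptyset$ and the stable extensions of its input. ∎

For the target $stg$, it matters whether the remainder collection is finite.

**Proposition 2.** *With an infinite remainder collection, there are equivariant weakly faithful translations of polynomial size for $sem\Rightarrow stg$ and $prf\Rightarrow stg$.*

*Proof.* The stable extensions of $G=Tr_6(F)$ correspond bijectively, by intersection with $A_F$, to the admissible sets of $F$. Add the following arguments to $G$:

- a self-attacking argument $z$;
- for each $a\in A_F$, a self-attacking argument $a^\circ$, attacked by $a$ and by the attackers of $a$ in $F$;
- for each $h\in A_G$, an argument $e_h$ that attacks everything except $h$ and itself, and is attacked by all of $A_G$.

Every conflict-free set is a singleton $\{e_h\}$ or a subset of $A_G$. The range of $\{e_h\}$ misses only $h$, whereas subsets of $A_G$ miss $z$. So each $\{e_h\}$ is a stage extension, and any other stage extension is stable in $G$.

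The stable extension corresponding to $E$ covers $A_G$, all $e_h$, and exactly those $a^\circ$ with $a\in E^+$. It is therefore a stage extension iff $E\in sem(F)$. Take all possible singletons $\{e_h\}$ as remainder sets. For the source $prf$, first apply $Tr_1$, which satisfies $sem(Tr_1(F))=prf(F)$. ∎

The next observation shows that dropping equivariance, or allowing unrestricted ambiguity, turns the lower bound problem into a circuit lower bound problem.

**Proposition 3.** *If $\mathrm{NP}\subseteq\mathrm{P/poly}$, each of the thirteen pairs has translations of polynomial size, with at most one remainder set, of both of the following kinds: (a) weakly faithful; (b) equivariant and projective with ambiguity at most $n!$.*

*Proof.* Verifying a $\sigma$-extension is in coNP (Dvořák & Woltran, 2011, Table 1). By assumption, it has polynomial-size NOR circuits. Read such a circuit as an AF in which each gate is attacked by its inputs. In a stable extension, exactly the true gates are accepted. A self-attacking argument attacked by the output forces the output to be true.

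For (a), number the arguments, hard-wire the attack relation, and choose a candidate set through mutually attacking pairs $a,\bar a$.

For (b), let the extension choose the numbering too. Use arguments $p_{a,i}$ for $a\in A_F$ and $1\le i\le|A_F|$, where distinct ones attack each other if they share $a$ or $i$. For each $a$, add a self-attacking argument attacked by all $p_{a,i}$. The circuit receives the inputs $\bigvee_a(a\wedge p_{a,i})$ and $\bigvee_{(a,b)\in R_F}(p_{a,i}\wedge p_{b,j})$. This construction is equivariant, and each extension has one lift per numbering.

This handles the target $stb$. It also handles $stg$, because a stable extension exists. For the other targets, apply $Tr_4$ afterwards. ∎

## 5. Negative Results

We first show that an argument of a small target framework is affected by only a small part of the symmetry group. We then treat the two groups of pairs in turn.

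### 5.1 Supports

Write $\mathrm{Alt}(\Omega)$ for the group of even permutations of $\Omega$, and $A_5$ for this group on five points. The following lemma is elementary and presumably folklore.

**Lemma 1.** *Let a finite product $\Gamma=\prod_i\Gamma_i$ of copies of $A_5$ act on a set of $s$ elements. For an element $u$, put $J(u)=\{i\mid \Gamma_i\text{ does not fix }u\}$. Then $|J(u)|\le 2\log_5 s$, and $J(\gamma u)=J(u)$ for all $\gamma\in\Gamma$.*

*Proof.* The second claim holds because each $\Gamma_i$ is normal.

For the first, let $J(u)=\{1,\dots,j\}$, and let $H$ be the stabilizer of $u$ in $\Gamma_1\times\dots\times\Gamma_j$. Put
$$H_i=\{h_i\mid h\in H,\ h_1=\dots=h_{i-1}=1\},\qquad K=\{i\mid H_i=\Gamma_i\}.$$
Then $|H|=\prod_i|H_i|$. Adjusting coordinates in increasing order shows that $H$ projects onto $\Gamma_K=\prod_{i\in K}\Gamma_i$. Consequently $H\cap\Gamma_K$ is normal in $\Gamma_K$.

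A normal subgroup of a product of nonabelian simple groups is a product of some of the factors. Since $H$ contains no factor, $H\cap\Gamma_K$ is trivial. So $H$ embeds into the product of the other $j-|K|$ factors, and hence $|K|\le j-|K|$.

Proper subgroups of $A_5$ have index at least five. The index of $H$, which is at most $s$, is therefore at least $5^{j-|K|}\ge5^{j/2}$. ∎

When $\mathrm{Alt}(\Omega)$ acts on a set, call $J\subseteq\Omega$ a *support* of $u$ if every even permutation fixing $J$ pointwise fixes $u$. Lemma 1 gives a weak form of the classical support theorem (Dixon & Mortimer, 1996, Section 5.2).

**Lemma 2.** *If $\mathrm{Alt}(\Omega)$ acts on at most $5^{k/10}$ elements and $|\Omega|\ge k+5$, then every element has a support of size at most $k$.*

*Proof.* Take a maximal family of disjoint five-element sets $B\subseteq\Omega$ such that $\mathrm{Alt}(B)$ does not fix $u$. By Lemma 1, its union $J$ has at most $k$ points. By maximality, all 3-cycles outside $J$ fix $u$, and these generate $\mathrm{Alt}(\Omega\setminus J)$. ∎

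### 5.2 Admissible, Complete, Stable and Preferred Targets

There is a constant $\alpha>0$ with the following property (Bollobás, 1988). For every large even $N$, some 3-regular graph $X=(V,D)$ on $N$ nodes has at least $\alpha|W|$ edges leaving each set $W$ of at most $N/2$ nodes. Fix such a graph. It is connected.

If $J\subseteq D$ and $|J|<\alpha N/2$, then $X-J$ has a component $C(J)$ with more than $N/2$ nodes. Otherwise, summing the boundaries of all components would give $2|J|\ge\alpha N$.

For a node $v$, let $t$ range over the assignments of values in $\mathbb Z_5$ to the three edges at $v$. The framework $F_X$ has the $626N+2$ arguments
$$y_{v,t},\quad \bar y_{v,t},\quad y'_{v,t},\quad \bar y'_{v,t},\quad x_{v,t},\quad g_v,\quad f,\quad d.$$
Its attacks are as follows.

- The primed arguments, the $g_v$, and $f$ attack themselves.
- $y_{v,t}$ and $\bar y_{v,t}$ attack each other, and each attacks its own primed copy. Also, $\bar y_{v,t}$ attacks $x_{v,t}$.
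- $x_{v,t}$ and $x_{w,t'}$ attack each other if $t$ and $t'$ differ on a common edge. This includes the case $v=w$, $t\ne t'$.
- $x_{v,t}$ attacks $g_v$, $f$ and $d$.
- $g_v$ attacks all $x_{w,t}$ with $w$ adjacent to $v$.
- $d$ attacks all $x_{v,t}$ and all $g_v$.

Let $F_X^-$ be $F_X$ without $d$. The $y$-arguments choose a system of constraints, and the $x$-arguments try to solve it. The design follows the usual hardness reductions (Dunne & Bench-Capon, 2002; Dvořák & Woltran, 2010).

Orient the edges. For $z\in\mathbb Z_5^D$, let $\partial z(v)$ be the sum of $z$ over the edges entering $v$ minus its sum over those leaving $v$. For $b\in\mathbb Z_5^V$, put
$$Y_b=\{y_{v,t}\mid \partial t(v)=b(v)\}\cup\{\bar y_{v,t}\mid\partial t(v)\ne b(v)\}.$$
Call $b$ *solvable* if $b=\partial z$ for some $z$. The zero vector is solvable. The unit vector $1_w$ at a node $w$ is not, because the entries of $\partial z$ sum to zero.

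**Lemma 3.**

1. *If $b$ is unsolvable, then $Y_b\in prf(F_X^-)$ and $Y_b\cup\{d\}\in sem(F_X)\cap stg(F_X)$.*
2. *If $b$ is solvable, then $Y_b\notin prf(F_X^-)$, and no semi-stable or stage extension of $F_X$ contains $Y_b\cup\{d\}$.*

*Proof.* The set $Y_b$ is admissible in $F_X^-$. In $F_X$, the set $Y_b\cup\{d\}$ is admissible and maximal conflict-free. Its range misses only $f$ and the primed copies of arguments outside $Y_b$. Observe also that a conflict-free superset of $Y_b$ with an $x$-argument at every node describes a solution of $\partial z=b$.

(1) An admissible proper superset of $Y_b$ in $F_X^-$ contains an $x$-argument. To defend it against the $g_v$, the set needs $x$-arguments at all adjacent nodes. By connectivity it has one at every node, so $b$ is solvable.

Now take a conflict-free set of $F_X$ whose range properly contains that of $Y_b\cup\{d\}$. The primed arguments force it to contain $Y_b$, so the additional covered argument is $f$. The set thus contains an $x$-argument and excludes $d$. To cover all $g_v$, it needs an $x$-argument at every node. Again $b$ is solvable.

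(2) Add to $Y_b$ the $x$-arguments of a solution. The result is admissible in both frameworks. In $F_X$, it covers $f$ and everything that $Y_b\cup\{d\}$ covers. The claims follow, since $Y_b\cup\{d\}$ has no conflict-free proper superset. ∎

The group $\Gamma=\mathrm{Alt}(\mathbb Z_5)^D$ acts on both frameworks by permuting the values on each edge. Since 5-cycles are even, $\Gamma$ contains the abelian group $Z=\mathbb Z_5^D$ of shifts, and $zY_b=Y_{b+\partial z}$ for $z\in Z$.

For $\sigma=prf$, let $F=F_X^-$ and $E_b=Y_b$. For $\sigma\in\{sem,stg\}$, let $F=F_X$ and $E_b=Y_b\cup\{d\}$. In either case every $E_{1_w}$ is a $\sigma$-extension. We now take a majority vote among suitable lifts of these extensions.

**Lemma 4.** *Let $Tr$ be equivariant and projective for $\sigma\Rightarrow\tau$, where $\tau\in\{adm,com,stb,prf\}$. Suppose that $G=Tr(F)$ has $s$ arguments, that each extension of $F$ has at most $M$ lifts, and that*
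$$2\log_5 s\cdot(1+\log_5M)<\alpha N/2.$$
*Then $G$ has an admissible set $\tilde S$ with $\tilde S\cap A_F=E_0$. This set is complete if $\tau=com$, and stable if $\tau=stb$.*

*Proof.* By Lemma 1, each argument $u$ of $G$ determines a set $J(u)$ of at most $2\log_5s$ edges. Every shift vanishing on $J(u)$ fixes $u$.

*Finding an invariant lift.* Let $S$ be a lift of some $E_{1_w}$. For $J\subseteq D$, put
$$Z_J=\{z\in Z\mid\partial z=0,\ z\text{ vanishes on }J\}.$$
The $Z_\emptyset$-orbit of $S$ consists of lifts of one extension, so it has at most $M$ members.

Suppose two members of the $Z_J$-orbit differ on an argument $u$. All members of the $Z_{J\cup J(u)}$-orbit agree on $u$, so this orbit is smaller. Orbit sizes are powers of five. After at most $\log_5M$ such steps, we obtain a set $J_0$ such that $Z_{J_0}$ fixes $S$ and $|J_0|\le2\log_5s\cdot\log_5M$.

As $Z$ is abelian, $Z_{J_0}$ fixes every shift of $S$. After shifting along a path, we may thus assume that $S$ lifts $E_{1_{w_0}}$ with $w_0\in C(J_0)$.

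*Voting.* For $w\in C(J_0)$, a path from $w_0$ to $w$ gives a shift $z$ that vanishes on $J_0$ and has $\partial z=1_w-1_{w_0}$. Put $S_w=zS$. This is a lift of $E_{1_w}$. It does not depend on $z$, since any two shifts with these properties differ by an element of $Z_{J_0}$.

For an argument $u$, let $C_u=C(J_0\cup J(u))\subseteq C(J_0)$. This component exists by the hypothesis. Any two sets $C_u$ intersect, and $C_{pu}=C_u$ for $p\in Z$. Paths in $X-(J_0\cup J(u))$ give the following property:

$(*)$ For all $w,w'\in C_u$, some $p\in Z$ satisfies $pu=u$ and $pS_w=S_{w'}$.

So the sets $S_w$ with $w\in C_u$ agree on whether they contain $u$, and on whether they attack $u$. Define
$$\tilde S=\{u\mid u\in S_w\text{ for }w\in C_u\}.$$

We claim that $\tilde S$ attacks $u$ iff $S_w$ attacks $u$ for $w\in C_u$. If $u'\in\tilde S$ attacks $u$, take $w\in C_u\cap C_{u'}$. Conversely, let $u'\in S_w$ attack $u$, where $w\in C_u$. Choose $w'\in C_u\cap C_{u'}$ and take $p$ from $(*)$. Then $pu'\in S_{w'}$ attacks $u$. Since $w'\in C_{pu'}$, we have $pu'\in\tilde S$. This proves the claim.

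*Checking the semantics.* The claim shows that $\tilde S$ is conflict-free, and that it is stable if the $S_w$ are. If $u'$ attacks $u\in\tilde S$, choose $w\in C_u\cap C_{u'}$. The admissible set $S_w$ attacks $u'$, hence so does $\tilde S$. Thus $\tilde S$ is admissible.

Suppose the $S_w$ are complete and $u\notin\tilde S$. For $w\in C_u$, some attacker $u'$ of $u$ is not attacked by $S_w$. Choose $w'\in C_u\cap C_{u'}$ and $p$ as before. Then $pu'$ attacks $u$ and is not attacked by $S_{w'}$, hence not by $\tilde S$. So $\tilde S$ is complete.

Finally, each $a\in A_F$ has the same status in $E_{1_w}$ as in $E_0$ for all but at most one node $w$. Every $C_u$ has at least two nodes, so $\tilde S\cap A_F=E_0$. ∎

**Theorem 2.** *Let $\sigma\in\{prf,sem,stg\}$ and $\tau\in\{adm,com,stb,prf\}$ with $\sigma\ne\tau$. Every equivariant projective translation for $\sigma\Rightarrow\tau$, with any remainder collection, satisfies*
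$$\log s(n)\cdot(1+\log M(n))=\Omega(n).$$
*In particular, the optimal size of an equivariant weakly faithful translation is $2^{\Theta(n)}$.*

*Proof.* Take the largest even $N$ with $626N+2\le n$, and suppose the inequality of Lemma 4 holds.

If $\tau\ne prf$, then $\tilde S$ is a $\tau$-extension meeting $A_F$, so $E_0\in\sigma(F)$. If $\tau=prf$, then $\sigma\in\{sem,stg\}$. Extending $\tilde S$ to a preferred extension shows that some $\sigma$-extension contains $E_0$. Both conclusions contradict Lemma 3(2).

So the inequality fails, which gives the lower bound. The upper bound is Theorem 1. ∎

Hence an equivariant projective translation of polynomial size for one of these pairs must have ambiguity $2^{\Omega(n/\log n)}$.

### 5.3 Stage Semantics as the Target

A vote among stage extensions need not have maximal range, so we use a different source framework. Its preferred extensions are maximal packings of large blocks. We show that in a small target all their lifts have the same range, and that a non-maximal packing attains this range too.

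Let $k$ be sufficiently large. Put $c=k^3$, $L=k^{10}$ and $m=(c+1)L-1$. Take a set $\Omega$ of $m$ *points* and a set $\Lambda$ of $L$ *labels*.

A *cell* is an element of $\Omega\times\Lambda$. A *row* is a nonempty set of cells with distinct points and distinct labels. A row is *full* if it has $L$ cells, and it is a *triple* if it has three. A *packing* consists of $c$ full rows on disjoint sets of points. Its other $L-1$ points are *free*.

The arguments of the framework $H_k$ are all triples, together with a guard $q_{\{x,y\},i}$ for each two-cell row $\{x,y\}$ and each label $i$ not occurring in it. The attacks are as follows.

- Two triples attack each other if they share a point and their union is not a row.
- The guard $q_{\{x,y\},i}$ attacks itself and every triple containing $x$ and $y$.
- That guard is attacked by each triple $\{x,y,z\}$ in which $z$ has label $i$.

There are at most $2(mL)^3\le16k^{69}$ arguments. The group $\Gamma=\mathrm{Alt}(\Omega)\times\mathrm{Alt}(\Lambda)$ acts on $H_k$. For a family $T$ of rows, let $E(T)$ be the set of triples contained in its members.

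**Lemma 5.** *$prf(H_k)=sem(H_k)=\{E(T)\mid T\text{ a packing}\}$.*

*Proof.* If $T$ is a family of point-disjoint full rows, then $E(T)$ is conflict-free and counters all guards and triples that attack it. So it is admissible.

Conversely, let $E$ be admissible. For a cell $x$ occurring in $E$, let $\rho(x)$ be the union of the triples of $E$ containing $x$. By conflict-freeness, this is a row. Let $y\in\rho(x)\setminus\{x\}$. The guards force $E$ to contain a triple $\{x,y,z\}$ for every remaining label. Hence $\rho(x)$ is full, $\rho(x)=\rho(y)$, and every triple $\{x,y,z\}\subseteq\rho(x)$ is in $E$.

It follows that $E$ contains all triples within $\rho(x)$. Two such rows sharing a point share a cell, by conflict-freeness, and so coincide. Thus $E=E(T)$ for a family $T$ of point-disjoint full rows.

The maximal such families are the packings. They form a single $\Gamma$-orbit, and $sem(H_k)$ is a nonempty invariant subset of $prf(H_k)$. So the two semantics coincide. ∎

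Now let $Tr$ be equivariant and weakly faithful for $prf\Rightarrow stg$ or $sem\Rightarrow stg$, with at most $k$ remainder sets. **Assume, towards a contradiction, that $G=Tr(H_k)$ has at most $5^{k/10}$ arguments.**

By Lemma 2, every argument of $G$ has a support in $\Omega$ of size at most $k$. From now on, all supports are meant to satisfy this bound. If $J$ supports $u$, then $gJ$ supports $(g,h)u$. Write $T^*$ for the lift of $E(T)$. Uniqueness of lifts gives $(\gamma T)^*=\gamma T^*$.

A *pattern* $P$ consists of any number of point-disjoint rows, not necessarily full, and a set of further points declared free. Its *domain* is the set of all these points. Packings are patterns with domain $\Omega$.

For a subset $J$ of the domain, the restriction $P|J$ keeps the cells and free points on $J$, and keeps the grouping into rows. Two patterns *agree on $J$* if both restrictions are defined and equal. An element $\gamma\in\Gamma$ *embeds* $P_1$ in $P$ if $\gamma P_1$ is a restriction of $P$. We need two facts.

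**(P1)** Every pattern with at most $2k$ points is a restriction of a packing. This holds because $2k\le c$ and $2k\le L-1$.

**(P2)** If $J$ supports $u$, then $T|J$ determines whether $T^*$ contains $u$ and whether it covers $u$. Indeed, two packings that agree on $J$ are related by a permutation of $\Omega$ fixing $J$ pointwise. It can be made even by exchanging two free points outside $J$.

For a pattern $P$, define
$$S(P)=\{u\mid u\in T^*\text{ for some packing }T\text{ agreeing with }P\text{ on a support of }u\}.$$
By (P1) and (P2), any two members of $S(P)$ lie in a common lift. So $S(P)$ is conflict-free, even when $P$ extends to no packing.

If $T^*$ covers $u$, choose $u'\in T^*$ that equals or attacks $u$. We call a support $J'$ of $u'$ a *witness* for $(u,T)$. The definitions give a third fact.

**(P3)** If $J'$ is a witness for $(u,T)$ and $\gamma$ embeds $T|J'$ in $P$, then $S(P)$ covers $\gamma u$.

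To deal with remainder sets, fix a set $Q\subseteq\Omega$ of $k^2$ points.

**Lemma 6.** *For every pattern $P$ whose domain avoids $Q$, there is a packing $T$ with $S(P)^+\subseteq(T^*)^+$.*

*Proof.* The stage extensions of $G$ that are not lifts are exactly those containing no source argument. There are at most $k$ of them, and $\Gamma$ permutes them. Both factors of $\Gamma$ are simple of order greater than $k!$, so $\Gamma$ fixes each of these extensions.

Fix a packing $T_0$. For each such extension $K$ with $(T_0^*)^+\not\subseteq K^+$, choose $u_K\in(T_0^*)^+\setminus K^+$ and a witness $J_K$ for $(u_K,T_0)$. Place disjoint copies of the patterns $T_0|J_K$ inside $Q$, and add them to $P$. Call the result $P'$.

Then $S(P)\subseteq S(P')$. By (P3), $S(P')$ covers a $\Gamma$-image of each $u_K$. By invariance of $K$, this image is outside $K^+$.

The range of the conflict-free set $S(P')$ is contained in that of some stage extension. If this extension is a lift, we are done. Otherwise it is none of the $K$ just treated, so its range contains $(T_0^*)^+$. Since $T_0^*$ is a stage extension, the two ranges are equal, and $T_0$ is as required. ∎

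We say that such a packing *dominates* $P$. The main step applies Lemma 6 to three different patterns.

**Lemma 7.** *All lifts have the same range.*

*Proof.* Let $u$ be covered by some lift, and let $J$ support $u$. We show that every lift covers $u$. Call a set of points *spread* in a packing if none of them is free and their labels are distinct.

Put $\beta=k^6$. A *grid* is a pattern whose rows all use the same $\beta$ labels. It may also have free points. To embed a pattern with at most $2k$ points in a grid, it suffices to map its rows, its labels and its free points injectively to those of the grid. The resulting partial maps on $\Omega$ and $\Lambda$ extend to even permutations.

*Step 1: $u$ is covered by the lift of a packing in which $J$ is spread.*

Let $T_1^*$ cover $u$, with witness $J'$. Take a grid $P$ outside $Q$ with $\lceil m/(3\beta)\rceil\ge\beta$ rows and $\lceil m/3\rceil$ free points. Let $T$ dominate $P$.

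Embed $T_1|(J\cup J')$ in $P$ by $\gamma=(g,h)$, choosing the three injections independently and uniformly at random. By (P3), $T^*$ always covers $\gamma u$.

For $v\in J$, the point $g(v)$ is uniform on a set of at least $m/3$ points. It is therefore free in $T$ with probability at most $3L/m\le3/k^3$. For distinct $v,w\in J$ and given $g(v)$, the point $g(w)$ is uniform on a set of at least $\beta-1$ points. Each label occurs on only $c$ points of $T$. So the probability that $gJ$ is not spread in $T$ is at most
$$k\cdot\frac3{k^3}+\binom k2\frac{k^3}{k^6-1}<1.$$
For a successful $\gamma$, the packing $\gamma^{-1}T$ is as required.

*Step 2: $u$ is covered by the lift of a packing in which all points of $J$ are free.*

Let $T_1$ now be the packing from Step 1, and let $J'$ be a witness for $(u,T_1)$. Take a grid $P$ outside $Q$ with $k$ free points and as many rows as fit. Let $T$ dominate $P$, and let $W$ be the set of free points of $T$. The rows of $P$ contain at least $L-1-(k^2+k+\beta)\ge L/2$ points of $W$.

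At least $k$ rows of $P$ contain at least $k$ points of $W$ each. Otherwise the total would be at most
$$k\beta+km/\beta\le k^7+2k^8<L/2.$$

Assign distinct such rows to the rows of $T_1|J$. Then greedily choose, for each point of $J$, a point of $W$ in the assigned row, never repeating a label of $P$. Since $J$ is spread in $T_1$, these choices define injections on the rows and labels of $T_1|J$. Extend them to an embedding $\gamma=(g,h)$ of $T_1|(J\cup J')$ in $P$.

Now $T^*$ covers $\gamma u$, and $gJ\subseteq W$. So $\gamma^{-1}T$ is as required.

*Step 3: every lift covers $u$.*

Let $T_1$ be the packing from Step 2, and let $J'$ be a witness for $(u,T_1)$. Form a pattern $P$ by placing a copy of $T_1|(J'\setminus J)$, with unchanged labels, on a set $B\subseteq\Omega\setminus Q$. Declare all points outside $B\cup Q$ free. Let $T$ dominate $P$, and let $T_2$ be an arbitrary packing.

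Since $|B\cup Q|\le k+k^2$, at least $k$ rows and at least $k$ free points of $T$ avoid $B\cup Q$. Hence some injection $J\to\Omega\setminus(B\cup Q)$ carries $T_2|J$ to a restriction of $T$, with labels unchanged. Combine it with the copying map $J'\setminus J\to B$, and extend the result to $g\in\mathrm{Alt}(\Omega)$.

Then $g$ embeds $T_1|(J\cup J')$ in $P$, so $T^*$ covers $gu$. The packings $T$ and $gT_2$ agree on $gJ$, which supports $gu$. By (P2), $(gT_2)^*$ covers $gu$. Thus $T_2^*$ covers $u$. ∎

**Theorem 3.** *Every equivariant weakly faithful translation for $prf\Rightarrow stg$ or $sem\Rightarrow stg$ with finitely many remainder sets has size $2^{\Omega(n^{1/69})}$.*

*Proof.* For large $k$ there are at most $k$ remainder sets. We refute the assumption that $G$ has at most $5^{k/10}$ arguments.

Obtain a pattern $P$ from a packing by deleting one row and declaring its points free. Let $u$ lie in the common range of the lifts, and let $J$ support $u$. By (P1), some packing $T$ agrees with $P$ on $J$. By Lemma 7, $T^*$ covers $u$, say with witness $J'$.

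The pattern $P$ has at least $2k$ rows, all full, and at least $2k$ free points. So the identity on $J$ extends to an embedding $g\in\mathrm{Alt}(\Omega)$ of $T|(J\cup J')$ in $P$. To construct it, send rows meeting $J$ to the corresponding rows of $P$, and send the other rows and free points to unused ones. By (P3), $S(P)$ covers $gu=u$.

Thus $S(P)$ is conflict-free and its range contains that of a stage extension. It is therefore itself a stage extension.

No guard lies in $S(P)$, since no guard lies in a lift. The three points of a triple form a support of it, and every support contains them. Hence a triple lies in $S(P)$ iff it is contained in a row of $P$. So $S(P)$ projects to the set of triples of $c-1$ full rows. This set is nonempty, but by Lemma 5 it is neither preferred nor semi-stable, a contradiction.

It follows that $s(16k^{69})>5^{k/10}$ for all large $k$. ∎

We have made no attempt to optimize the exponent.

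## 6. Conclusion

Table 1 collects the results. The entries "poly" and "none" follow from the work of Dvořák and Woltran (2011). The other entries are Theorems 1–3.

| source \ target | $grd$ | $adm,com,stb$ | $prf$ | $stg$ | $sem$ |
|---|---|---|---|---|---|
| $grd$ | poly | poly | poly | poly | poly |
| $adm,com,stb$ | none | poly | poly | poly | poly |
| $prf$ | none | $2^{\Theta(n)}$ | poly | $2^{n^{\Theta(1)}}$ | poly |
| $stg$ | none | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | poly | poly |
| $sem$ | none | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{n^{\Theta(1)}}$ | poly |

Table 1: Optimal size of equivariant weakly faithful translations with finitely many remainder sets.

For this class of translations, the hierarchy at polynomial size is now determined without complexity assumptions. Preferred and stage semantics are incomparable. Both lie strictly above admissible, complete and stable semantics, and strictly below semi-stable semantics. Unlimited computing power adds no polynomial entry to those already reached in logarithmic space.

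Our lower bounds do not cover translations that break symmetries, for instance by ordering the arguments. Proposition 3 shows that unconditional size bounds for those would require new circuit lower bounds.

Three questions remain for equivariant translations. First, are the two entries for stage semantics $2^{\Theta(n)}$ as well? Second, Theorem 2 excludes polynomial size for ambiguity $2^{o(n/\log n)}$, while the barrier of Proposition 3 applies at $n!$. How much of this gap can be closed? Finally, where do ideal, cf2 and resolution-based semantics belong in Table 1?

## References

Anderson, M., & Dawar, A. (2017). On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60(3). arXiv:1401.1125.

Atserias, A., Bulatov, A., & Dawar, A. (2009). Affine systems of equations and counting infinitary logic. *Theoretical Computer Science*, 410(18).

Baroni, P., & Giacomin, M. (2007). On principle-based evaluation of extension-based argumentation semantics. *Artificial Intelligence*, 171(10–15).

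Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3).

Cai, J.-Y., Fürer, M., & Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4).

Dawar, A., Hella, L., & Kolaitis, P. G. (1995). Implicit definability and infinitary logic in finite model theory. In *Proc. ICALP*.

Dawar, A., & Wilsenach, G. (2020). Symmetric arithmetic circuits. In *Proc. ICALP*.

Dixon, J. D., & Mortimer, B. (1996). *Permutation Groups*. Springer.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77(2).

Dunne, P. E., & Bench-Capon, T. J. M. (2002). Coherence in finite argument systems. *Artificial Intelligence*, 141.

Dunne, P. E., Dvořák, W., Linsbichler, T., & Woltran, S. (2015). Characteristics of multiple viewpoints in abstract argumentation. *Artificial Intelligence*, 228.

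Dvořák, W., & Spanring, C. (2012). Comparing the expressiveness of argumentation semantics. In *Proc. COMMA*. Extended version in *Journal of Logic and Computation*, 27(5), 2017.

Dvořák, W., & Woltran, S. (2010). Complexity of semi-stable and stage semantics in argumentation frameworks. *Information Processing Letters*, 110(11).

Dvořák, W., & Woltran, S. (2011). On the intertranslatability of argumentation semantics. *Journal of Artificial Intelligence Research*, 41. arXiv:1401.3895.

Gottlob, G. (1995). Translating default logic into standard autoepistemic logic. *Journal of the ACM*, 42(4).

Spanring, C. (2012). *Intertranslatability Results for Abstract Argumentation Semantics*. Diploma thesis, University of Vienna.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.
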